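# Optimal thresholds for multilevel splitting with Russian roulette

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimise the product of variance and cost for splitting algorithms that may both replicate and kill particles. The underlying Markov chain has a general state space and a state-dependent simulation cost. The competing algorithms may be adaptive, use unequal weights and coordinate their splittings, while their killing decisions are uncorrelated. The optimum is given by two families of nested thresholds, one for splitting and one for killing, which are the level sets of two indices defined by a Dynkin game. We obtain the exact optimal value, and the exact optimal thresholds for any prescribed integer replication numbers. Independent particles with binary splitting approach the optimal value within the factor $1/(2\ln^2 2)<1.041$, and this constant is sharp. In contrast, the best iso-probability thresholds may lose a factor of order $1/(p\ln^2 p)$, where $p$ is the probability to be estimated.

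**Keywords:** splitting; Russian roulette; rare event; importance function; weight window; optimal switching; Dynkin game

## 1 Introduction

Reliability studies often come down to the probability $p$ that a random system reaches a critical set before it returns to normal operation. Direct simulation needs about $1/p$ trajectories to observe this event once, which is out of reach when $p$ is very small.

Splitting (Kahn and Harris, 1951; Glasserman et al., 1999) replicates the trajectories that cross a sequence of nested thresholds. Most copies then drift away from the target, so it is often combined with Russian roulette, which kills some of them and raises the weights of the others (L'Ecuyer et al., 2006). In particle transport, both operations are commonly driven by a weight window (Booth and Hendricks, 1984). The design problem is to choose where to split and where to kill.

Lagnoux (2006) optimises the one-dimensional splitting algorithm. Lagnoux and Lezaud (2016) treat thresholds divided into finitely many subsets. They isolate a variance term due to the shape of the thresholds and cancel it by taking iso-probability thresholds, that is, level sets of the probability $f$ of reaching the target. Their algorithm has one replication number per threshold and no killing, and the cost of a particle depends only on its chance of reaching the next threshold. The function $f$ also minimises the asymptotic variance of adaptive multilevel splitting (Cérou et al., 2019).

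When killing is allowed, the moves and the selections both add variance. Aristoff (2018) considers uncorrelated selections and minimises these two contributions one after the other. Aristoff and Zuckerman (2020) and Liu et al. (2026) optimise the allocation one resampling time at a time. Webber et al. (2020) obtain a sharp bound for stationary averages, in a regime where fine bins make the selection variance negligible.

The closest work on the joint problem is that of Rath et al. (2022), extended by Meyer et al. (2024). They find efficiency-optimal factors by a fixed-point iteration, in which splitting is governed by a variance and roulette by a second moment. These moments depend on the strategy being computed, and the noise due to rounding the replication numbers is left out of the model.

In this paper, we solve the joint problem by means of two importance functions $h_-\le h_+$ that depend neither on the strategy nor on the budget. They give the optimal thresholds and the optimal value over a class that contains the algorithms of Lagnoux and Lezaud, as well as adaptive and interacting ones (Proposition 4.1). We also determine the exact worst-case price of using independent particles (Proposition 5.1). To our knowledge, both results are new.

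Several tools are borrowed. The passage from a two-sided control problem to switching problems and to a game of Dynkin (1969) is known in stochastic control (Karatzas and Wang, 2001; Guo and Tomecek, 2008). Our indices are two-player analogues of the index of Gittins (1979). The shifted power-of-two rounding and its constant come from inventory theory (Roundy, 1985).

Sections 2–4 describe, analyse and optimise the algorithm. Sections 5 and 6 measure the effect of independence and of inexact thresholds, and Section 7 concludes. The proofs are gathered in the appendices.

## 2 Multilevel splitting with roulette

### 2.1 The model and related tools

Let $(Y_t)_{t\in\mathbb N}$ be a Markov chain with kernel $P$ on a measurable space $E\sqcup A\sqcup B$. It starts from $O\in E$ and is stopped at the entrance time $\zeta$ in $A\cup B$. A transition from $x\in E$ costs $c(x)>0$. We assume that $c$ is bounded and that $\sup_x\mathbb E_x\zeta<\infty$. Set
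$$f(x)=\mathbb P_x(Y_\zeta\in B),\qquad p=f(O)\in(0,1),\qquad v=P(f^2)-f^2\ \text{ on }E .$$
Functions defined on $E$ are extended by $0$ to $A\cup B$. We write
$$Gg(x)=\mathbb E_x\sum_{t<\zeta}g(Y_t),\qquad T=Gc .$$
Since $f(Y_t)$ is a martingale, $Gv=f(1-f)$.

The model of Lagnoux and Lezaud is the case where $Y_k$ records the threshold $k$ and the subset in which it is hit. Then $v$ is their $\Gamma_{k+1}(f_{k+1})$ and $c$ is their unit cost $c_k(i)$. One may also take for $Y$ the simulated dynamics itself, with $c$ the computing time of one step.

**Baseline.** The noise of a roulette can be reduced by a guess of $f$ (Szécsi et al., 2003). We fix a bounded function $\varphi$ on $E$ and put
$$\pi=(f-\varphi)^2 .$$
Ordinary roulette corresponds to $\varphi=0$.

### 2.2 Admissible algorithms

An *admissible algorithm* starts from $N$ particles at $O$, each of weight $1/N$. It performs steps until no particle is left in $E$. The type of each step, and the particles concerned, may depend on the whole past and on auxiliary randomness.

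**Move:** One particle, at $x\in E$, makes a fresh transition with law $P(x,\cdot)$ and keeps its weight. This costs $c(x)$.

In the two other steps, each chosen particle $(x_i,w_i)$, with $x_i\in E$, is replaced by a finite random number of copies at $x_i$, possibly none. The copies have positive random weights, whose total $S_i$ has conditional mean $w_i$.

**Coordinated splitting:** No copy is heavier than its parent. The joint law of the offspring is otherwise arbitrary.

**Uncorrelated selection:** The weights are arbitrary, and the $S_i$ are conditionally square integrable and uncorrelated. The amount $\sum_i(w_i-S_i)\varphi(x_i)$ is added to a counter, initially zero.

We require the weights to be bounded by a constant, and the total number of steps and copies to have a finite mean. The estimator $\widehat p$ is the total weight arrived in $B$ plus the counter. The mean total cost is denoted by $C$.

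This class contains fixed splitting, fixed effort splitting and weight windows. It does not contain correlated killing, as used in binned weighted ensemble. We return to this point in Section 4.2.

### 2.3 The two-threshold algorithm

Take integers $R_1,\dots,R_M\ge2$ and put $r_0=N$, $r_k=R_kr_{k-1}$. Take subsets of $E$ such that
$$B_1\supset\dots\supset B_M,\qquad B_1'\supset\dots\supset B_M',\qquad B_k\subset B_k' .$$
A particle has a rank $\ell\in\{0,\dots,M\}$ and the weight $1/r_\ell$.

**Initialization:** The $N$ particles have rank $0$.

**Update:** Before each of its moves, a particle at $x$ replaces its rank $\ell$ by
$$\ell'=\min\big(\#\{k:x\in B_k'\},\ \max(\#\{k:x\in B_k\},\ell)\big).$$
If $\ell'>\ell$, it is split into $r_{\ell'}/r_\ell$ copies. If $\ell'<\ell$, it survives with probability $r_{\ell'}/r_\ell$, independently of everything else.

These updates are uncorrelated selections, and the particles evolve independently. When all the $B_k'$ equal $E$, this is the usual splitting algorithm.

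## 3 Algorithm analysis

### 3.1 An unbiased estimator

For an admissible algorithm, let $m_n$ be the counter plus the sum of $wf(x)$ over all particles after $n$ steps, absorbed ones included. This is a martingale with integrable total variation, going from $p$ to $\widehat p$. Hence
$$\mathbb E\,\widehat p=p,\qquad \operatorname{Var}(\widehat p)=\sum_n\mathbb E(m_{n+1}-m_n)^2. \tag{1}$$
The conditional variance of an increment is $w^2v(x)$ for a move. It is $\sum_i\pi(x_i)\operatorname{Var}(S_i\mid\text{past})$ for an uncorrelated selection.

### 3.2 The variance and the cost

Call *switch* a process $\xi_t\in\{0,1\}$ adapted to $Y$, with $\xi_{-1}=0$. Define
$$V(\xi)=\mathbb E\sum_{t<\zeta}\big[v(Y_t)(1-\xi_t)+\pi(Y_t)(\xi_{t-1}-\xi_t)^+\big],\qquad K(\xi)=\mathbb E\sum_{t<\zeta}c(Y_t)\xi_t .$$
Let $\ell_t$ be the rank obtained by applying the update along $Y_0,\dots,Y_t$, with $\ell_{-1}=0$. Put $\chi^k_t=\mathbf 1\{\ell_t\ge k\}$ and $\Delta_k=1/r_{k-1}-1/r_k$.

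**Proposition 3.1.** *The two-threshold algorithm satisfies*
$$\operatorname{Var}(\widehat p)=\mathbb E\sum_{t<\zeta}\Big[\frac{v(Y_t)}{r_{\ell_t}}+\pi(Y_t)\Big(\frac1{r_{\ell_t}}-\frac1{r_{\ell_{t-1}}}\Big)^+\Big]=\frac{p(1-p)}{r_M}+\sum_{k=1}^M\Delta_kV(\chi^k), \tag{2}$$
$$C=\mathbb E\sum_{t<\zeta}r_{\ell_t}c(Y_t)=NT(O)+\sum_{k=1}^M\Delta_k\,r_{k-1}r_k\,K(\chi^k). \tag{3}$$

In the model of Lagnoux and Lezaud, the middle expressions reduce to their variance and cost formulas. The right-hand sides show that each threshold contributes a separate term to $\operatorname{Var}(\widehat p)+\lambda C$.

## 4 Algorithm optimisation

### 4.1 Two importance functions

For $x\in E$ and stopping times $1\le\tau,\sigma\le\zeta$, let
$$D_x(\tau,\sigma)=\operatorname{Var}_x f(Y_{\tau\wedge\sigma})-\mathbb E_x[\pi(Y_\sigma);\sigma<\tau],\qquad L_x(\tau,\sigma)=\mathbb E_x\sum_{t<\tau\wedge\sigma}c(Y_t).$$
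The first quantity measures the variance removed by keeping a larger population until $\tau\wedge\sigma$, less the price of thinning it at $\sigma$. The second measures the cost of doing so. We define $h_\pm\geq0$ by
$$h_-(x)^2=\inf_\tau\sup_\sigma\frac{D_x(\tau,\sigma)}{L_x(\tau,\sigma)},\qquad h_+(x)^2=\inf_\tau\sup_\sigma\frac{D_x(\tau,\sigma)+\pi(x)}{L_x(\tau,\sigma)} .$$
Appendix A shows that these functions are finite and computes their level sets from one fixed-point equation. For a model with $m$ thresholds of $s$ subsets, this is a backward recursion taking $O(ms^2)$ operations per level set.

Let $H$ be the process that changes only when needed to stay between $h_-$ and $h_+$:
$$H_{-1}=0,\qquad H_t=\min\big(h_+(Y_t),\max(h_-(Y_t),H_{t-1})\big). \tag{4}$$
Finally, set
$$I=\mathbb E\sum_{t<\zeta}c(Y_t)H_t .$$

### 4.2 Optimisation

The following is our main result.

**Proposition 4.1.**

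*(i) Fix $N$, integers $R_1,\dots,R_M\ge2$ and $\lambda>0$. Consider all admissible algorithms that start from $N$ particles and use only the weights $1/r_0,\dots,1/r_M$. Among them, $\operatorname{Var}(\widehat p)+\lambda C$ is minimised by the two-threshold algorithm with*
$$B_k=\{h_-\ge a_k\},\qquad B_k'=\{h_+\ge a_k\},\qquad a_k=\sqrt{\lambda r_{k-1}r_k}. \tag{5}$$
*In particular, none of them achieves a smaller variance at the same or a lower cost.*

*(ii) Over all admissible algorithms,*
$$\inf\ \operatorname{Var}(\widehat p)\,C=I^2 .$$

Thus an optimal rule can be taken to depend only on the current state and weight of the particle, and to have the form of a weight window.

**Comparison with other algorithms.** Appendix A gives
$$G(\sqrt{cv})(O)\le I\le\sqrt{p(1-p)T(O)} . \tag{6}$$
The upper bound corresponds to direct simulation. The lower bound is the counterpart, for hitting probabilities, of the values found by Aristoff (2018) and Webber et al. (2020). It is the case $\varphi=f$ of Proposition 4.1, in which $h_-=h_+=\sqrt{v/c}$. Its square remains a lower bound under correlated killing, as noted in the proof.

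Consider now the design of Lagnoux and Lezaud, where $f$ is constant on each threshold, every passage probability is $1/R$ and every replication number is $R$. Then $c$ is constant and $v=(R-1)f^2$, so
$$\operatorname{Var}(\widehat p)\,C=(M+1)^2(R-1)\,c\,p^2=G(\sqrt{cv})(O)^2 .$$
On that embedded chain, their algorithm is therefore optimal in our whole class. The situation changes when every simulated step is counted, as two examples show. In both, $c=1$ and $\varphi=0$.

**Example 4.1.** The chain is the walk on $\{0,\dots,n\}$ that goes up with probability $1/3$ and down with probability $2/3$. Here $O=1$, $A=\{0\}$, $B=\{n\}$ and $p=1/(2^n-1)$.

**Example 4.2.** Let $p=2^{-n}$. From $O$, the chain goes to $(1,0)$ with probability $1-p$ and to $(2,0)$ otherwise. From $(i,j)$, it goes to $(i,j+1)$ or to $A$ with equal probabilities, and $B=\{(1,n),(2,n)\}$. There is one exception. At $(2,n-1)$, the chain stays put with probability $1-p^2$, and otherwise follows the preceding rule.

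**Proposition 4.2.**

*(i) In Example 4.1, $I^2\le36n^2p^2$. For $n$ large, every admissible algorithm made of moves and coordinated splittings has $\operatorname{Var}(\widehat p)\,C\ge\kappa n^3p^2$, where $\kappa>0$ is absolute.*

*(ii) In Example 4.2, $I^2\le(n+1)(n+4)p^2$. Every two-threshold algorithm whose sets $B_k,B_k'$ are of the form $\{f\ge\text{constant}\}$ has $\operatorname{Var}(\widehat p)\,C\ge p(1-p)$.*

In the first example, no splitting rule makes up for the absence of killing. In the second, iso-probability thresholds gain at most a constant factor over direct simulation, with or without roulette, whereas the optimal relative cost is $O(\ln^2p)$.

## 5 Sensitivity analysis: independence of the particles

The infimum $I^2$ is approached with replication numbers close to $1$, whose rounding is coordinated over a large population. We now give up this coordination. For $R>1$ and $0<\varepsilon<1$, put
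$$\eta_R=\frac{R^{1/2}-R^{-1/2}}{\ln R},\qquad M_{R,\varepsilon}=1+\Big\lceil\log_R\frac{p(1-p)T(O)}{\varepsilon^2I^2}\Big\rceil .$$

**Proposition 5.1.**

*(i) Let all the $R_k$ equal an integer $R\ge2$, and let $M=M_{R,\varepsilon}$. There is $b>0$ such that the thresholds (5) with $a_k=bR^{k-1/2}$ give, for every $N\ge1$,*
$$\operatorname{Var}(\widehat p)\,C\le(\eta_R+\varepsilon)^2I^2 .$$

*(ii) The constant $\eta_2^2=1/(2\ln^22)$ is sharp. Let $\varphi=0$, $p\in(0,1)$ and $\gamma<\eta_2^2$. There are a finite chain with target probability $p$ and a cost $c$ for which every admissible algorithm made of moves and uncorrelated selections has $\operatorname{Var}(\widehat p)\,C\ge\gamma I^2$.*

In the worst case, then, random replication numbers and unequal weights bring nothing over splitting into two equal halves.

## 6 Sensitivity analysis: inexact thresholds

In practice $h_\pm$ are only known approximately. Widening the window has a controlled effect, whatever the rarity of the event and the length of the trajectories.

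**Proposition 6.1.** *Let $\varphi=0$ and $\rho\ge1$. Suppose that*
$$h_-/\rho\le\widetilde h_-\le h_-,\qquad h_+\le\widetilde h_+\le\rho h_+ .$$
*Then Proposition 5.1(i) holds for the level sets of $\widetilde h_\pm$, with the bound $(\rho\eta_R+\varepsilon)^2I^2$.*

## 7 Conclusion and perspectives

We have determined the optimal thresholds and the optimal variance–cost product for splitting with uncorrelated killing. Iso-probability thresholds are replaced by two families of level sets that account for the future cost of a particle. Binary branching on these sets comes within $4.1\%$ of the optimum.

Like $f$, the functions $h_\pm$ must be approximated, and the cost of doing so is not counted here. Proposition 6.1 shows that an accuracy of a constant factor is enough to lose only a constant factor. Estimating these functions during the simulation, and finding the optimum under correlated killing with a fixed small population, are left for future work.

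## Appendix A. The switching problem and its game

For $z\ge0$, consider on $E$ the equations
$$Q_z=zc-v+PW_z,\qquad W_z=\min(\pi,Q_z^+). \tag{7}$$
The map $\Lambda:W\mapsto\min(\pi,(zc-v+PW)^+)$ is monotone and satisfies $|\Lambda W-\Lambda W'|\le P|W-W'|$. Since $\sup_x\mathbb P_x(\zeta>n)\to0$, a power of $\Lambda$ is a contraction. So (7) has a unique bounded measurable solution, and $W_0=0$.

Iterating from $0$ and using $c+PT=T$, we get $0\le W_{z'}-W_z\le(z'-z)T$ for $z\le z'$. Hence
$$(z'-z)c\le Q_{z'}-Q_z\le(z'-z)T,\qquad Q_0=-v. \tag{8}$$

**Lemma A.1.** *We have $Q_z\le0$ if and only if $z\le h_-^2$, and $Q_z\le\pi$ if and only if $z\le h_+^2$.*

*Proof.* Let $\nu=\tau\wedge\sigma$. We have $\operatorname{Var}_xf(Y_\nu)=\mathbb E_x\sum_{t<\nu}v(Y_t)$ and $zc-v=Q_z-PW_z$. Therefore
$$zL_x-D_x=Q_z(x)+\mathbb E_x\Big[\sum_{1\le t<\nu}(Q_z-W_z)(Y_t)-W_z(Y_\nu)+\pi(Y_\sigma)\mathbf 1_{\sigma<\tau}\Big].$$
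Let $\tau^*$ be the first $t\ge1$ with $t=\zeta$ or $Q_z(Y_t)\le0$. At times $1\le t<\tau^*$ we have $Q_z\ge W_z$, and at $\tau^*$ we have $W_z=0$. Since $W_z\le\pi$, the bracket is nonnegative for $\tau=\tau^*$ and every $\sigma$.

Let $\sigma^*$ be the first $t\ge1$ with $t=\zeta$ or $Q_z(Y_t)>\pi(Y_t)$. At times $1\le t<\sigma^*$ we have $Q_z\le W_z$, and at $\sigma^*$ we have $W_z=\pi$. So the bracket is nonpositive for $\sigma=\sigma^*$ and every $\tau$.

Let $\beta\in\{0,\pi(x)\}$. By (8), exactly one $z\ge0$ satisfies $Q_z(x)=\beta$. For this $z$ and all $\tau,\sigma$,
$$\frac{D_x(\tau^*,\sigma)+\beta}{L_x(\tau^*,\sigma)}\le z\le\frac{D_x(\tau,\sigma^*)+\beta}{L_x(\tau,\sigma^*)} .$$
Thus $z=\inf_\tau\sup_\sigma(D_x+\beta)/L_x$. The strict monotonicity of $z\mapsto Q_z(x)$ concludes. ∎

Define
$$\Psi(z)=\inf_\xi\,[V(\xi)+zK(\xi)],\qquad F_z^0=G(v-Q_z^-),\qquad F_z^1=F_z^0+W_z,$$
and let $\xi^a_t=\mathbf 1\{H_t\ge a\}$ for $a>0$.

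**Lemma A.2.** *For $i,j\in\{0,1\}$,*
$$F_z^i\le(1-j)v+jzc+(i-j)^+\pi+PF_z^j, \tag{9}$$
*and $0\le F_z^i\le\min(zT,1+\pi)$. The switch $\xi^a$ attains $\Psi(a^2)=F^0_{a^2}(O)$. Moreover,*
$$\int_0^\infty\frac{\Psi(a^2)}{a^2}\,da=2I,\qquad \int_0^\infty K(\xi^a)\,da=\int_0^\infty\frac{V(\xi^a)}{a^2}\,da=I. \tag{10}$$

*Proof.* Since $v+PF_z^0-F_z^0=Q_z^-$, the right side of (9) minus the left side takes the following nonnegative values.

| $(i,j)$ | difference | vanishes when |
|---|---|---|
| $(0,0)$ | $Q_z^-$ | $Q_z>0$ |
| $(0,1)$ | $Q_z^+$ | $Q_z\le0$ |
| $(1,0)$ | $Q_z^-+\pi-W_z$ | $Q_z>\pi$ |
| $(1,1)$ | $Q_z^+-W_z$ | $Q_z\le\pi$ |

Apply (9) at $Y_t$ with $(i,j)=(\xi_{t-1},\xi_t)$, sum over $t<\zeta$ and take expectations. This gives $F_z^0(O)\le V(\xi)+zK(\xi)$.

By (4), $\xi^a$ passes from $0$ to $1$ exactly when $h_-\ge a$, and from $1$ to $0$ exactly when $h_+<a$. By Lemma A.1, all the differences then vanish for $z=a^2$, so $\xi^a$ gives equality.

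The same argument from any starting point shows that $F_z^0\ge0$. Iterating (9) with $i=j=1$ gives $F_z^0\le F_z^1\le zT$. Also $F_z^1\le Gv+\pi\le1+\pi$.

The function $\Psi$ is concave, tends to $0$ at $0$, and has $K(\xi^a)$ as a supergradient at $a^2$. Hence $\Psi(a^2)=\int_0^a2bK(\xi^b)\,db$. Tonelli's theorem gives
$$\int_0^\infty\Psi(a^2)a^{-2}\,da=2\int_0^\infty K(\xi^b)\,db=2I .$$
The last identity of (10) follows by subtraction. ∎

By definition of $\Psi$,
$$G(\min(v,a^2c))(O)\le\Psi(a^2)\le\min\big(p(1-p),a^2T(O)\big).$$
Integrating against $a^{-2}da$ proves (6). In particular $0<I<\infty$.

The next lemma passes from one trajectory to a whole population.

**Lemma A.3.** *Fix $\lambda>0$ and an admissible algorithm. Let $U$ be measurable on $E\times[0,\infty)$, with $|U(x,w)|\le\text{constant}\cdot w$. Assume that:*

- *(a) $U(x,w)\le w^2v(x)+\lambda c(x)+P[U(\cdot,w)](x)$ for every weight $w$ used;*
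- *(b) $U(x,\cdot)$ is subadditive, and $w\mapsto U(x,w)+\pi(x)w^2$ is convex;*
- *(c) $U(x,w)/w$ is nonincreasing in $w$, if coordinated splitting is used.*

*Then $\operatorname{Var}(\widehat p)+\lambda C\ge N\,U(O,1/N)$.*

*Proof.* Let $\Phi_n$ be the sum of $U(x,w)$ over the particles in $E$ after $n$ steps. We claim that
$$\Phi_{n+1}-\Phi_n+(m_{n+1}-m_n)^2+\lambda\cdot(\text{cost of the step})$$
has a nonnegative conditional mean.

For a move, this is (a). In a coordinated splitting, by (c), the copies of $(x,w)$ contribute at least $S\,U(x,w)/w$, whose mean is $U(x,w)$. In an uncorrelated selection, they contribute at least $U(x,S)$ by subadditivity. Jensen's inequality then gives, conditionally on the past,
$$\mathbb E\,U(x,S)+\pi(x)\operatorname{Var}S\ge U(x,w).$$
This proves the claim. The process $\Phi$ has integrable total variation and ends at $0$. We sum over $n$ and use (1). ∎

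**Lemma A.4.** *Let $0\le\widetilde h_-\le\widetilde h_+$. Define $\widetilde H$ and $\widetilde\xi^a$ from these functions as above, and put*
$$J(a)=V(\widetilde\xi^a)+a^2K(\widetilde\xi^a),\qquad 2\widetilde I=\int_0^\infty J(a)a^{-2}\,da .$$
*Let $R>1$ be real, $r_k=NR^k$ and $M=M_{R,\varepsilon}$. Take as thresholds the level sets of $\widetilde h_\pm$ at $a_k=bR^{k-1/2}$. For some $b>0$ independent of $N$, the product of the right-hand sides of (2) and (3) is at most $(\eta_R\widetilde I+\varepsilon I)^2$.*

*Proof.* Call these right-hand sides $\mathcal V$ and $\mathcal C$. Since $\chi^k=\widetilde\xi^{a_k}$,
$$2\sqrt{\mathcal V\mathcal C}\le\frac Nb\mathcal V+\frac bN\mathcal C=\frac{p(1-p)}{bR^M}+bT(O)+(R^{1/2}-R^{-1/2})\sum_{k=1}^M\frac{J(a_k)}{a_k}.$$
Take $b=\varepsilon IR^{-u}/T(O)$ with $u\in[0,1]$. Each of the first two terms is at most $\varepsilon I$. As $u$ varies, the $a_k$ sweep intervals with disjoint interiors. So the average of the last sum over $u$ is at most $2\widetilde I/\ln R$, and some $u$ does at least as well as the average. ∎

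## Appendix B. Proofs

**Proof of Proposition 3.1.** An update multiplies the mean number of particles by $r_{\ell'}/r_\ell$. By induction on $t$, the mean measure of the ancestral paths of the particles moved at time $t$ is $r_{\ell_t}$ times the law of $(Y_0,\dots,Y_t)$ on $\{t<\zeta\}$. Before the update, the factor is $r_{\ell_{t-1}}$.

A deterministic splitting adds no variance. A roulette that raises the weight from $w$ to $w'$ adds $\pi(x)w(w'-w)$. Together with (1), this gives the first equalities in (2) and (3). The second ones follow from
$$\frac1{r_{\ell_t}}=\frac1{r_M}+\sum_k\Delta_k(1-\chi^k_t),\qquad r_{\ell_t}=N+\sum_k\Delta_kr_{k-1}r_k\chi^k_t,$$
because the $\chi^k$ that change at a given time all change in the same direction. ∎

**Proof of Proposition 4.1.** Suppose that $u(x,w)$ is bounded and convex in $w\ge0$, with slopes in $[-\pi(x),0]$. Then $U=wu$ satisfies (c), and hence is subadditive. The function $u+\pi w$ is convex and nondecreasing, so $w(u+\pi w)$ is convex and (b) holds. Condition (a) becomes
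$$u(\cdot,w)\le wv+\lambda c/w+Pu(\cdot,w). \tag{11}$$

(i) Let $z_k=a_k^2$ and define
$$u(\cdot,1/r_\ell)=\frac{Gv}{r_M}+\lambda NT+\sum_{k\le\ell}\Delta_kF^1_{z_k}+\sum_{k>\ell}\Delta_kF^0_{z_k}.$$
Summing (9) with $i=j$ gives (11) at these weights.

Interpolate linearly, and extend with slope $-\pi$ on $[0,1/r_M]$ and slope $0$ on $[1/N,\infty)$. The slope on $[1/r_k,1/r_{k-1}]$ is $-W_{z_k}$. Since $W_{z_k}\in[0,\pi]$ is nondecreasing in $k$, the function $u$ is convex. Lemma A.3 yields
$$\operatorname{Var}(\widehat p)+\lambda C\ge\frac{p(1-p)}{r_M}+\lambda NT(O)+\sum_k\Delta_k\Psi(z_k).$$
For the thresholds (5), $\chi^k=\xi^{a_k}$. Equality then holds by Proposition 3.1 and Lemma A.2.

(ii) *Lower bound.* Define
$$u(\cdot,w)=\int_0^wF^0_{\lambda/\theta^2}\,d\theta+\int_w^\infty F^1_{\lambda/\theta^2}\,d\theta .$$
This function is bounded by Lemma A.2. Its slope $-W_{\lambda/w^2}$ is nondecreasing in $w$ and lies in $[-\pi,0]$. Integrating (9) with $i=j$ gives (11), since $\int_w^\infty\lambda\theta^{-2}d\theta=\lambda/w$. By Lemma A.3 and (10),
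$$\operatorname{Var}(\widehat p)+\lambda C\ge\int_0^\infty\Psi(\lambda/\theta^2)\,d\theta=2\sqrt\lambda\,I .$$
The choice $\sqrt\lambda=I/C$ gives $\operatorname{Var}(\widehat p)\,C\ge I^2$.

The function $U$ built with $\pi=0$ is linear in $w$. Any selection, correlated or not, then preserves the conditional mean of $\Phi$. This proves the assertion on correlated killing in Section 4.2.

*Upper bound.* Fix a real $R>1$ and $\varepsilon$. Take the thresholds of Lemma A.4 with $\widetilde h_\pm=h_\pm$, so that $\widetilde I=I$. Run the two-threshold algorithm one generation at a time, and round the replication numbers by sorted systematic sampling (Kitagawa, 1996) as follows.

For each $\ell'$, list the particles whose rank increases to $\ell'$ in decreasing order of $f(x_i)$. Let $\beta_i$ be their required mean numbers of copies. Draw $\omega$ uniformly in $[0,1)$ and give particle $i$
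$$n_i=\lfloor\omega+\beta_1+\dots+\beta_i\rfloor-\lfloor\omega+\beta_1+\dots+\beta_{i-1}\rfloor$$
copies of weight $1/r_{\ell'}$. This is a coordinated splitting. The partial sums of $n_i-\beta_i$ lie in $[-1,1]$, so summation by parts gives $|\sum_i(n_i-\beta_i)f(x_i)|\le1$. The step therefore adds at most $N^{-2}$ to the variance.

Mean numbers of copies are unchanged. Hence (3) still holds, and (2) holds up to an additional term at most
$$\frac M{N^2}\sum_{t\ge0}\min\big(1,NR^M\,\mathbb P(\zeta>t)\big).$$
This is $o(1/N)$ as $N\to\infty$, by dominated convergence. Since $C$ is proportional to $N$, we get $\limsup_N\operatorname{Var}(\widehat p)\,C\le(\eta_R+\varepsilon)^2I^2$. It remains to let $\varepsilon\to0$ and $R\to1$. ∎

**Proof of Proposition 4.2.** (i) Here $f(j)=(2^j-1)p$ and $v(j)=4^jp^2/2$. The state $j$ is reached with probability $1/(2^j-1)$, and is then visited at most $3$ times on average. So its mean number of visits is at most $6\cdot2^{-j}$.

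Take $N=1$, $R_k=2$ and $B_k=B_k'=\{j>k\}$, so that the rank at $j$ is $j-1$. A visit to $j$ contributes at most $2^{j+1}p^2$ to (2) and $2^{j-1}$ to (3). Thus $\operatorname{Var}(\widehat p)\le12np^2$ and $C\le3n$, which bounds $I^2$.

For an algorithm made of moves and coordinated splittings, $\widehat p$ does not depend on the baseline. We may therefore apply Proposition 4.1(ii) with a constant baseline so negative that $\pi\ge T$. Let $I'$ and $\Psi'$ denote the corresponding quantities.

For $a\le1$, (8) gives $Q_{a^2}\le\pi$, so the optimal switch never returns to $0$. Let $\tau$ be the time at which it reaches $1$, or $\zeta$ if it never does. Then
$$\Psi'(a^2)=\mathbb E\big[f(Y_\tau)^2+a^2T(Y_\tau)\big]-p^2 .$$
Suppose that $\sqrt n\,2^{n/4}p\le a\le2^{3n/4-1}p/\sqrt n$. We claim that $f^2+a^2T\ge a\sqrt n\,f$ at every state. This is clear at $0$, and the other states fall into three cases:

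- for $1\le j<n/4$, we have $T\ge1$ and $a\ge\sqrt n\,f$;
- for $n/4\le j\le3n/4$, we have $T\ge n/4$ and $f^2+a^2n/4\ge a\sqrt n\,f$;
- for $j>3n/4$, we have $f\ge a\sqrt n$.

Since $\mathbb Ef(Y_\tau)=p$, we get $\Psi'(a^2)\ge a\sqrt n\,p-p^2\ge a\sqrt n\,p/2$ on this range. By (10),
$$I'\ge\tfrac14\sqrt n\,p\,\ln(2^{n/2-1}/n),$$
which proves the lower bound.

(ii) Here $f(i,j)=2^jp$, so the successive values of $f$ are the same along both branches. Iso-probability thresholds therefore assign the same rank $\ell$ to $(1,n-1)$ and $(2,n-1)$. This rank does not change while the chain stays put.

The mean time spent at $(2,n-1)$ is $2p^2\cdot p^{-2}=2$, so $C\ge2r_\ell$. The state $(1,n-1)$ is visited with probability $2p(1-p)$ and has $v=1/4$, so $\operatorname{Var}(\widehat p)\ge p(1-p)/(2r_\ell)$. This gives the lower bound.

Now take $N=1$, $R_k=2$, $B_k=\{(1,j):k\le j<n\}$ and $B_k'=E$. Each of the $n$ states $(1,j)$ in $E$ contributes at most $p^2$ to the variance and $1$ to the cost. The rest of the chain contributes at most $p^2$ and $3+2p\le4$ respectively. ∎

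**Proof of Proposition 5.1.** Part (i) follows from Proposition 3.1 and Lemma A.4 with $\widetilde h_\pm=h_\pm$. For part (ii), write $\eta=\eta_2=1/(\sqrt2\ln2)$.

*A subadditive function.* Let $g_0(s)=\eta s\ln s-(s^2-1)/2$ for $s>0$. The entropy $\operatorname{Ent}(q)=-q\ln q-(1-q)\ln(1-q)$ satisfies
$$\operatorname{Ent}(q)\le2\ln2\,\sqrt{q(1-q)}$$
(see Topsøe, 2001). Hence, for $0<q<1$,
$$\begin{aligned}g_0(qs)+g_0((1-q)s)-g_0(s)&=q(1-q)s^2+\tfrac12-\eta s\operatorname{Ent}(q)\\&\ge s\big(\sqrt{2q(1-q)}-\eta\operatorname{Ent}(q)\big)\ge0 .\end{aligned}$$
Moreover $g_0'\le\eta\ln\eta<1$, so $g_0(s_1+s_2)\le s_1+g_0(s_2)$. These two facts show that $\min(s,g_0(s))$ is subadditive, and hence so is its maximum with $-s$. This last function equals $s\psi_0(\ln s)$, where
$$\psi_0(y)=\max\big(-1,\min(1,\eta y-\sinh y)\big).$$
If $\cosh y<\eta$, then $|y|<1/4$ and the truncation is inactive. Therefore $-\psi_0'\le\cosh-\eta$ almost everywhere.

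Fix $\delta>0$ and put
$$\psi(y)=\frac1\delta\int_0^\delta\psi_0(y+u)\,du,\qquad g(s)=s\psi(\ln s),\qquad g(0)=0 .$$
The function $g$ is an average of subadditive functions, so it is subadditive. It is linear near $0$ and near infinity, and $g'$ is Lipschitz with some constant $\kappa_\delta$. Also $|\psi|\le1$ and
$$\psi(y)-\psi(y+\delta)\le\delta\,(e^{2\delta}\cosh y-\eta). \tag{12}$$

*The chain.* Fix an integer $n>2/\delta$. The states are pairs $(t,x)$, and $O=(0,p)$. For $t<n$, the chain goes to $(t+1,x\pm\alpha e^{\delta t/2})$ with equal probabilities, at cost $e^{-\delta t}$. From $(n,x)$, it goes to $B$ with probability $x$ and to $A$ otherwise, at cost $\alpha^2$. We take $\alpha>0$ so small that $x$ stays in $[p/2,1)$ and
$$\alpha^2e^{\delta n}\le\min\big(1,\delta p^2/(4\kappa_\delta)\big).$$
Then $f(t,x)=x$ and $\pi\ge p^2/4$, and $v=\alpha^2e^{\delta t}$ for $t<n$.

Consider the switch equal to $\mathbf 1\{a\le\alpha e^{\delta t}\}$ for $t<n$ and to $\mathbf 1\{a\le1/\alpha\}$ for $t=n$. It is nondecreasing in $t$. If we use it to bound $\Psi(a^2)$ in (10), each time $t$ contributes at most $2\alpha$ to the integral. Hence $I\le(n+1)\alpha$.

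*The lower bound.* For $\lambda>0$, let $y=\ln(w\alpha e^{\delta t}/\sqrt\lambda)$ and
$$U((t,x),w)=2\alpha\sqrt\lambda\,e^{-2\delta}\,w\Big[\eta(n-t)+\frac{\psi(y)-1}{\delta}\Big].$$
For $t<n$, we have $w^2v+\lambda c=2\alpha\sqrt\lambda\,w\cosh y$, so (12) gives condition (a) of Lemma A.3. For $t=n$, it holds because $U\le0$.

As a function of $w$, $U$ is a positive multiple of a dilation of $g$, plus a linear term. It is thus subadditive. Its derivative is Lipschitz with constant at most $2\alpha^2e^{\delta n}\kappa_\delta/\delta\le2\pi$, so (b) holds. Condition (c) is not needed. Therefore
$$\operatorname{Var}(\widehat p)+\lambda C\ge2\alpha\sqrt\lambda\,e^{-2\delta}(\eta n-2/\delta)$$
for every $\lambda>0$. Optimising in $\lambda$ gives
$$\operatorname{Var}(\widehat p)\,C\ge e^{-4\delta}\Big(\frac{\eta n-2/\delta}{n+1}\Big)^2I^2 .$$
It suffices to choose $\delta$ small and then $n$ large. ∎

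**Proof of Proposition 6.1.** The recursion (4) is monotone and homogeneous, so $H/\rho\le\widetilde H\le\rho H$. In particular $\int_0^\infty K(\widetilde\xi^a)\,da\le\rho I$.

Fix $a$, omit it from the notation, and let $d_t=\widetilde\xi_t(1-\xi_t)$. We claim that
$$(\widetilde\xi_{t-1}-\widetilde\xi_t)^++d_t\le(\xi_{t-1}-\xi_t)^++d_{t-1}. \tag{13}$$
At most one term on the left equals $1$. If it is the first, then $h_+(Y_t)\le\widetilde h_+(Y_t)<a$. If it is the second, then $\widetilde h_-(Y_t)\le h_-(Y_t)<a$. In both cases $\xi_t=0$ and $\widetilde\xi_{t-1}=1$, so the right side equals $1$. This proves (13).

Multiply (13) by $\pi(Y_t)=f(Y_t)^2$, sum over $t<\zeta$ and take expectations. We have
$$\mathbb E\sum_{t<\zeta}f(Y_t)^2(d_{t-1}-d_t)\le\mathbb E\sum_{t<\zeta}d_t\big(f(Y_{t+1})^2-f(Y_t)^2\big)=\mathbb E\sum_{t<\zeta}d_t\,v(Y_t).$$
Since $1-\widetilde\xi_t+d_t=1-\widetilde\xi_t\xi_t\le\mathbf 1\{H_t<\rho a\}$, it follows that
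$$V(\widetilde\xi^a)\le\mathbb E\sum_{t<\zeta}\big[v(Y_t)(1-\xi_t^{\rho a})+\pi(Y_t)(\xi^a_{t-1}-\xi^a_t)^+\big].$$
Integrate against $a^{-2}da$ and change variables in the first term. By (10), the result is at most $\rho I$. Thus $\widetilde I\le\rho I$, and Lemma A.4 concludes. ∎
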